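# Symmetrized-KL Variational Inference With Factorized Gaussians Has a Sharp Tractability Threshold on Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

For a smooth, strongly log-concave target, a factorized Gaussian can be fitted in polynomial time under either the reverse or the forward Kullback-Leibler (KL) divergence. We determine when this is possible for their sum. The problem is solvable in polynomial time if the condition number is at most $\kappa_*\approx 17.37$, the positive root of $\kappa(\kappa-1)^3=27(3\kappa+1)^2$. For every larger condition number, reaching an error of $\gamma d$ in dimension $d$, for some $\gamma>0$, is NP-hard. It also requires $e^{\Omega(d)}$ oracle queries, even when exact samples from the target are available. We obtain the exact threshold for every weighting of the two divergences. For the unweighted sum over full-covariance Gaussians, by contrast, a dimension-free error is achievable in polynomial time.

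## 1 Introduction

Variational inference (VI) replaces a target $\pi\propto e^{-V}$ by the closest member $q$ of a simple family, most often the factorized Gaussians. The reverse divergence $\mathrm{KL}(q\|\pi)$ penalizes mass that $q$ places where $\pi$ has little. The forward divergence $\mathrm{KL}(\pi\|q)$ penalizes mass of $\pi$ that $q$ misses. To control both errors, one minimizes

$$J_r(q):=\mathrm{KL}(q\|\pi)+r\,\mathrm{KL}(\pi\|q),\qquad r>0. \tag{1}$$

The symmetrized KL divergence $J_1$ is the objective of symmetric variational autoencoders (Chen et al., 2018) and the limit of the variational contrastive divergence (Ruiz & Titsias, 2019). Weighted sums are used to train Boltzmann generators (Noé et al., 2019).

Smooth, strongly log-concave targets are the standard setting for computational guarantees in VI. There, each term of (1) can be minimized in polynomial time. We ask whether their sum can be. To our knowledge, neither an efficient algorithm nor a lower bound was known.

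We answer the question for every weight $r$ and every condition number $\kappa$. An explicit cubic polynomial defines a threshold $\kappa_*(r)$. Up to and including the threshold, gradient descent finds an approximate global minimizer in polynomial time. Above it, every algorithm needs exponentially many queries, and the problem is NP-hard for explicitly given targets. If $r\ge 7+4\sqrt3$, hardness holds for every $\kappa>1$.

Two further results concern $r=1$. Over full-covariance Gaussians, an additive error of $\sqrt\kappa+\varepsilon$ is achievable in polynomial time. Moreover, the threshold $\kappa_*(1)$ governs the choice of a factorized initial distribution for annealed importance sampling (AIS).

## 2 Related Work

**Guarantees for the Two KL Divergences.** For log-concave targets, the reverse KL divergence is convex in the location and scale of a Gaussian (Challis & Barber, 2013). Its energy term inherits smoothness and strong convexity from $V$ (Domke, 2020). These facts yield convergence rates for black-box VI (Domke et al., 2023; Kim et al., 2023), and we use them too. The forward KL divergence is minimized by matching moments, which can be estimated by Langevin Monte Carlo (Durmus & Moulines, 2019). The two divergences are convex in different coordinates, so neither argument covers (1).

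**Other Divergences.** Nielsen & Nock (2009) study symmetrized Bregman centroids, which correspond to targets inside the approximating exponential family. Margossian et al. (2024) compare the factorized approximations that different divergences select for Gaussian targets. Geffner & Domke (2021) show that unbiased gradient estimators for $\alpha$-divergences can have exponentially small signal-to-noise ratios. Their obstruction concerns particular estimators, whereas our query bound applies to all algorithms.

**Lower Bounds and Computational Thresholds.** Hiding the optimum in a region that queries rarely reach is a classical technique (Nemirovski & Yudin, 1983). Turning two-state gadgets into a reduction from Max-Cut follows work on spin systems, notably Sly (2010). Ma et al. (2019) separate sampling from optimization using nonconvex potentials. Our potentials must remain strongly convex, with a condition number arbitrarily close to the threshold. Meeting this requirement is the main work of the proof.

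## 3 Fitting Factorized Gaussians

Let $\mathcal V_d(\kappa)$ consist of the $1$-strongly convex functions $V:\mathbb R^d\to\mathbb R$ with $\kappa$-Lipschitz gradient and $\nabla V(0)=0$. Thus $I\preceq\nabla^2V\preceq\kappa I$, where Hessian bounds are understood almost everywhere. The variational family consists of the distributions

$$q=\bigotimes_{j=1}^d\mathcal N(m_j,\sigma_j^2),\qquad m_j\in\mathbb R,\quad\sigma_j>0.$$

We call $q$ *$\varepsilon$-optimal* for an objective if its value is within $\varepsilon$ of the minimum over this family. A *query* returns either $(V(x),\nabla V(x))$ at a chosen point or an independent exact sample from $\pi$. Our algorithms use only gradients. Constants $C$ and polynomial bounds may depend on $r$ and $\kappa$.

### 3.1 Reverse KL Divergence

Up to a constant, $\mathrm{KL}(q\|\pi)=\Phi(m,\sigma)-\sum_j\log\sigma_j$, where $\Phi(m,\sigma):=\mathbb E\,V(m+\sigma\odot\xi)$ and $\xi\sim\mathcal N(0,I)$. Differentiation and Gaussian integration by parts give

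$$I\preceq\nabla^2\Phi\preceq\kappa I,\qquad \partial_{\sigma_j}\Phi=H_j\sigma_j,\qquad H_j:=\mathbb E_q[\partial_j^2V]\in[1,\kappa]. \tag{2}$$

### 3.2 Forward KL Divergence

Let $\mu_j$ and $c_j$ be the marginal means and variances of $\pi$. Up to a constant,

$$\mathrm{KL}(\pi\|q)=\sum_j\Big(\log\sigma_j+\frac{c_j+(m_j-\mu_j)^2}{2\sigma_j^2}\Big).$$

The Cramér–Rao and Brascamp–Lieb inequalities give $\kappa^{-1}I\preceq\operatorname{Cov}(\pi)\preceq I$, so $c_j\in[1/\kappa,1]$. We also have $\mathbb E_\pi|x|^2\le\mathbb E_\pi[x\cdot\nabla V]=d$.

### 3.3 The Weighted Sum

Adding the two expressions yields

$$J_r=\mathrm{const}+\Phi(m,\sigma)+\sum_j g_{c_j}(m_j-\mu_j,\sigma_j),\qquad g_c(m,\sigma):=(r-1)\log\sigma+\frac{r(c+m^2)}{2\sigma^2}. \tag{3}$$

The function $g_c$ is convex in $\log\sigma$, but it is not jointly convex in $(m,\sigma)$. By (2), $\Phi$ supplies curvature at least $I$. The next lemma determines when this compensates for $g_c$. Define

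$$P(\tau,H,c):=1+\tau+(3-\tau)H-2\Big(1-\frac1r\Big)\tau(\tau-1)+\frac{4c\tau^3}{r}. \tag{4}$$

**Lemma 3.1.** *At a point $(m,\sigma)$, put $\tau=r/\sigma^2$, $M=rm^2/\sigma^4$, and $H=-\partial_\sigma g_c/\sigma$. Then*

$$M=H+(1-1/r)\tau-c\tau^2/r. \tag{5}$$

*The matrix $I+\nabla^2g_c$ has diagonal entries $1+\tau$ and $1+H+2M+2c\tau^2/r$. Its determinant is*

$$(1+\tau)(1+H+2c\tau^2/r)+2(1-\tau)M=P(\tau,H,c). \tag{6}$$

*Proof.* We have $H=r(c+m^2)/\sigma^4-(r-1)/\sigma^2$, which is (5). Moreover, $\partial_m^2g_c=\tau$, $(\partial_m\partial_\sigma g_c)^2=4\tau M$, and $\partial_\sigma^2g_c=H+2r(c+m^2)/\sigma^4$. These give the left side of (6). Substituting (5) gives the right side. ∎

## 4 Analyzing the Complexity of the Symmetrized KL Divergence

We first state the threshold theorem. We then turn to full covariances and to AIS.

### 4.1 The Condition Number Determines Tractability

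Define

$$\kappa_*(r):=\inf\{\kappa\ge1:\ P(\tau,\kappa,1/\kappa)\le0\text{ for some }\tau\ge3\}. \tag{7}$$

For $\tau\ge3$, the expression $P(\tau,\kappa,1/\kappa)$ is strictly decreasing in $\kappa$. Taking $\tau=4$ shows that $\kappa_*(r)$ is finite.

**Theorem 4.1.** *Fix $r>0$ and $\kappa\ge1$, and consider minimizing $J_r$ over factorized Gaussians for $V\in\mathcal V_d(\kappa)$.*

*(a) If $\kappa\le\kappa_*(r)$, an $\varepsilon$-optimal $q$ can be found with probability at least $2/3$ using $\operatorname{poly}(d,1/\varepsilon)$ gradient queries and arithmetic operations. If $\kappa<\kappa_*(r)$, the minimizer is unique.*

*(b) If $\kappa>\kappa_*(r)$, there is $\gamma>0$ such that the following holds for all large $d$. Any randomized algorithm that returns a $\gamma d$-optimal $q$ with probability at least $2/3$ for every $V$ needs at least $e^{\gamma d}$ queries.*

*(c) If $\kappa>\kappa_*(r)$, there is $\gamma>0$ such that finding a $\gamma d$-optimal $q$ is NP-hard when $V$ is given by an explicit formula.*

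*Proof.* See Appendix A for (a), and Appendix B for (b) and (c). ∎

Since $J_r(\mathcal N(0,I))\le Cd$, the lower bounds also rule out approximation within some constant factor greater than one.

**Equal Weights.** For $r=1$, the cubic is $1+3\kappa-(\kappa-1)\tau+4\tau^3/\kappa$. It is positive on $[0,3]$, and its minimum over $\tau\ge0$ is attained at $\tau^2=\kappa(\kappa-1)/12$. This minimum vanishes when

$$\kappa(\kappa-1)^3=27(3\kappa+1)^2,$$

which gives $\kappa_*(1)\approx17.37$.

**Large Forward Weights.** At $\kappa=1$, the cubic factors as

$$P(\tau,1,1)=2(\tau+1)\big[\tau(2\tau-1)/r-(\tau-2)\big].$$

The minimum of $\tau(2\tau-1)/(\tau-2)$ over $\tau\ge3$ is $7+4\sqrt3$, attained at $\tau=2+\sqrt3$. Hence $\kappa_*(r)=1$ for $r\ge7+4\sqrt3$. For these weights, the problem is hard even when $\nabla^2V$ is uniformly as close to the identity as we like.

**Why the Threshold Is Sharp.** When the scales are optimal for the current means, the quantity $H$ in Lemma 3.1 equals $H_j\in[1,\kappa]$. Up to the threshold, the determinant (6) is then nonnegative. The objective therefore becomes convex once the scales are minimized out.

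For this estimate to be tight, three things must happen together. The marginal variances of $\pi$ must be near $1/\kappa$, the coordinate curvatures $H_j$ must be near $\kappa$, and $\Phi$ must have curvature near $1$ in the unstable direction. A radial function on a block of coordinates meets the last two requirements. To meet the first, we add auxiliary coordinates whose statistics distinguish $\pi$ from every good Gaussian approximation. The potential uses these statistics to switch between two convex functions, one seen by $\pi$ and the other by $q$.

**Limitations.** The hard targets are worst-case constructions, and $\gamma$ is small. We do not optimize the polynomial in (a), and the theorem makes no prediction about typical posteriors.

### 4.2 Full Covariances Allow a Dimension-Free Error

In (3), each coordinate pays separately for the error in its mean. A full covariance matrix can cover the whole error vector by widening $q$ in one direction. This reduces the problem, up to a bounded loss, to a one-parameter family of convex programs.

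**Proposition 4.2.** *For every fixed $\kappa$, an algorithm running in time $\operatorname{poly}(d,1/\varepsilon)$ returns, with probability at least $2/3$, a Gaussian whose value of $J_1$ is within $\sqrt\kappa+\varepsilon$ of the minimum over all Gaussians.*

*Proof.* See Appendix C. ∎

We do not know whether the term $\sqrt\kappa$ can be removed.

### 4.3 Choosing the Initial Distribution of AIS

Consider AIS (Neal, 2001) along $\pi_\beta\propto q^{1-\beta}\pi^\beta$, with $K$ equally spaced steps and exact sampling at each step. The gap between the log normalizing constant and the expected log weight is

$$\Delta_K(q)=\sum_{i=1}^K\mathrm{KL}(\pi_{(i-1)/K}\|\pi_{i/K}).$$

Zenn & Bamler (2024) show that $2K\Delta_K(q)\to J_1(q)$; see also Grosse et al. (2013). A uniform version of this limit transfers our threshold to AIS. Let $\mathcal B_d$ be the set of factorized Gaussians with $|m_j|\le d$ and $1/d\le\sigma_j\le d$.

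**Corollary 4.3.** *Uniformly over $V\in\mathcal V_d(\kappa)$ and $q\in\mathcal B_d$,*

$$|2K\Delta_K(q)-J_1(q)|\le\operatorname{poly}(d)/K.$$

*Consequently, for large $d$ and $K\ge\operatorname{poly}(d,1/\varepsilon)$, the complexity statements of Theorem 4.1 hold for minimizing $2K\Delta_K$ over $\mathcal B_d$, with threshold $\kappa_*(1)$.*

*Proof.* See Appendix C. ∎

## 5 Conclusion

We have determined the complexity of fitting a factorized Gaussian to a smooth, strongly log-concave target under any positive combination of the two KL divergences. It changes from polynomial to exponential at an explicit condition number, although each divergence alone remains tractable. Guarantees for such objectives beyond the threshold therefore require further assumptions on the target or a different variational family.

## A Proof of the Upper Bound

If $\kappa=1$, then $\pi=\mathcal N(0,I)$ and there is nothing to prove. Assume $1<\kappa\le\kappa_*(r)$. By (7) and continuity, $P(\tau,\kappa,1/\kappa)\ge0$ for all $\tau\ge3$, with strict inequality if $\kappa<\kappa_*(r)$.

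**Lemma A.1.** *In Lemma 3.1, suppose that $H\in[1,\kappa]$ and $c\ge1/\kappa$. Then $I+\nabla^2g_c$ is positive semidefinite. It is positive definite if $\kappa<\kappa_*(r)$.*

*Proof.* The diagonal is positive, so it suffices to check the determinant. For $\tau\le1$, the left side of (6) is positive because $M\ge0$. For $\tau\ge3$, we have $P(\tau,H,c)\ge P(\tau,\kappa,1/\kappa)$. For $1<\tau<3$,

$$P(\tau,H,c)\ge p(\tau):=4-2(1-1/r)\tau(\tau-1)+\frac{4\tau^3}{r\kappa}.$$

If $r\le1$, this is positive. If $r>1$, then on $[1,3]$,

$$\frac{d}{d\tau}\frac{p(\tau)}{\tau^3}=\frac{2(1-1/r)\tau(\tau-2)-12}{\tau^4}<0.$$

Since $p(3)=P(3,\kappa,1/\kappa)\ge0$, it follows that $p(\tau)>0$ on $(1,3)$. ∎

**Bounded Sublevel Sets.** Write $s=\log\sigma$ coordinatewise. Let $J(m,s)$ be (3) with the constant chosen as $-V(0)$. Since $\Phi-V(0)\ge(|m|^2+|\sigma|^2)/2$ and $c_j\ge1/\kappa$,

$$J(m,s)\ge C^{-1}\sum_j(m_j^2+\sigma_j^2+\sigma_j^{-2})-Cd.$$

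Also $J(0,0)\le Cd$. Hence a minimizer exists, and on $\Omega:=\{J\le J(0,0)\}$,

$$\sum_j(m_j^2+\sigma_j^2+\sigma_j^{-2})\le Cd. \tag{8}$$

**Convexity After Minimizing the Scales.** By (2) and the convexity of $g_c$ in $\log\sigma$, we have $\nabla_s^2J\succeq\operatorname{diag}(\sigma_j^2)$. For each $m$, there is therefore a unique minimizing $s(m)$. It is smooth by the implicit function theorem. Put $\bar J(m):=J(m,s(m))$.

At $(m,s(m))$, stationarity in the scales gives $-\partial_\sigma g_{c_j}/\sigma_j=H_j\in[1,\kappa]$. By (2), the Hessian of the objective in the coordinates $(m,\sigma)$ dominates the block diagonal matrix with blocks $I+\nabla^2g_{c_j}$. Lemma A.1 shows that it is positive semidefinite. Its Schur complement is $\nabla^2\bar J(m)$, so $\bar J$ is convex. If $\kappa<\kappa_*(r)$, the same argument gives strict convexity and hence uniqueness.

**Approximate Stationary Points Are Approximately Optimal.** By (8), there is $L=\operatorname{poly}(d)$ that bounds both $1+|\nabla J|$ and $\|\nabla^2J\|$ within distance one of $\Omega$. For $(m,s)\in\Omega$, the segment to $(m,s(m))$ stays in $\Omega$, where $\nabla_s^2J\succeq I/(Cd)$. Thus

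$$|s-s(m)|\le Cd\,|\nabla_sJ|,\qquad |\nabla\bar J(m)|\le|\nabla_mJ|+L|s-s(m)|.$$

Let $m^*$ minimize $\bar J$. Convexity in $s$ and convexity of $\bar J$ give

$$J(m,s)-\min J\le|\nabla_sJ|\,|s-s(m)|+|\nabla\bar J(m)|\,|m-m^*|\le\operatorname{poly}(d)\,|\nabla J(m,s)|. \tag{9}$$

**The Algorithm.** On $\Omega$, we can estimate $\nabla J$ to error $\delta\le1$, with failure probability $\delta'$, at cost $\operatorname{poly}(d,1/\delta,1/\delta')$. The gradient of $\Phi$ is a Gaussian expectation with polynomially bounded variance. The remaining terms need only $\mu_j$ and $c_j$ to inverse polynomial accuracy. These are obtained by averaging independent outputs of Langevin Monte Carlo, which reaches any $2$-Wasserstein error $\delta''$ in $\operatorname{poly}(d,1/\delta'')$ gradient steps (Durmus & Moulines, 2019).

Start at $(0,0)$ and compute an estimate $\hat g$ of the gradient. Stop if $|\hat g|\le4\delta$. Otherwise move by $-\hat g/L$ and repeat. Each move has length at most one and decreases $J$ by at least

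$$\frac{|\hat g|^2}{2L}-\frac{\delta|\hat g|}{L}\ge\frac{4\delta^2}{L}.$$

The iterates therefore stay in $\Omega$ and stop after $O(dL/\delta^2)$ moves, at a point with $|\nabla J|\le5\delta$. Taking $\delta=\varepsilon/\operatorname{poly}(d)$ in (9), and a union bound over the estimates, proves Theorem 4.1(a). ∎

## B Proofs of the Lower Bounds

Fix $\kappa_*(r)<\kappa_1<\kappa$. Choose $\zeta\in(0,1/4]$ with $(\kappa_1+2\zeta)/(1-2\zeta)\le\kappa$. The problem is invariant under rescaling space, so it suffices to construct potentials whose Hessian eigenvalues lie in $[1-2\zeta,\kappa_1+2\zeta]$.

Put $c=1/\kappa_1$ and $g=g_c$. For a function $W$ on $\mathbb R^n$, define

$$F_W(q):=\mathbb E_qW+\sum_{j=1}^n g(m_j,\sigma_j).$$

Up to a constant, this is (1) with two different targets. The reverse term uses the density proportional to $e^{-W}$, and the forward term uses $\mathcal N(0,cI)$. Section B.1 constructs a block for which $F_W$ has two nearly optimal states. Section B.2 reduces the two-target problem to the original one. Sections B.3 and B.4 combine these steps.

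### B.1 A Block With Two States

**Lemma B.1.** *There are constants $m^-<m^+$, $\sigma^\pm>0$, and $f^*$ with the following property. For every $k$, there is a function $U$ on $\mathbb R^k$ with $I\preceq\nabla^2U\preceq\kappa_1I$, $|U(0)|\le Ck$, and $|\nabla U(0)|\le C\sqrt k$, such that*

$$F_U(q^\pm)\le kf^*,\qquad \min_qF_U(q)\ge kf^*-Ck^{3/4},$$

*where $q^\pm=\mathcal N(m^\pm,(\sigma^\pm)^2)^{\otimes k}$ and $C$ does not depend on $k$.*

*Proof.* By (7) and strict monotonicity in $\kappa$, there is $\tau\ge3$ with $P(\tau,\kappa_1,c)<0$. Choose $H\in(1,\kappa_1)$ such that $P(\tau,H,c)<0$ still holds. Define $M$ by (5). Then (6) forces $M>0$, so these parameters are realized at the point given by $\sigma_0^2=r/\tau$ and $m_0=\sigma_0^2\sqrt{M/r}$.

At this point, $I+\nabla^2g$ has a direction of negative curvature. Its second component is nonzero, because the first diagonal entry is positive. We scale the direction to be $(u,\sigma_0)$. Put $x_0=m_0-u$ and $\rho_0=(u^2+\sigma_0^2)^{1/2}$, and define the Huber function $\psi$ by

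$$\psi(0)=0,\qquad\psi'(\rho)=\min\{(\kappa_1-1)\rho,\ (H-1)\rho_0\}.$$

It is convex, nondecreasing, Lipschitz, and affine near $\rho_0$. The function $t\mapsto\psi(\sqrt t)$ is concave. Let

$$f(m,\sigma):=\frac{m^2+\sigma^2}{2}+\psi\Big(\sqrt{(m-x_0)^2+\sigma^2}\Big)+g(m,\sigma),\qquad \bar f(m):=\min_{\sigma>0} f(m,\sigma).$$

The function $f$ is convex in $\log\sigma$, and $\partial_\sigma f(m_0,\sigma_0)=H\sigma_0+\partial_\sigma g=0$. Hence $\bar f(m_0)=f(m_0,\sigma_0)$.

Along the line $(m_0+tu,\sigma_0+t\sigma_0)$, the argument of $\psi$ is $(1+t)\rho_0$. The $\psi$ term is therefore affine for small $t$, and $f$ is strictly concave there. Consequently,

$$\bar f(m_0+tu)+\bar f(m_0-tu)<2\bar f(m_0)$$

for small $t\ne0$. Thus $\bar f$ is not convex. It is continuous and at least $m^2/2-C$, so its convex envelope has an affine segment whose two endpoints touch $\bar f$. Let $\ell$ be the slope of this segment. Then $f(m,\sigma)-\ell m$ attains its minimum $f^*$ at two points $(m^\pm,\sigma^\pm)$ with $m^-<m^+$.

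Now set

$$U(z):=\frac{|z|^2}{2}+k\,\psi(Y(z))-\ell\sum_{j=1}^kz_j,\qquad Y(z):=\frac{|z-x_0\mathbf 1|}{\sqrt k}.$$

The middle term has Hessian eigenvalues $\psi''(Y)$ and $\psi'(Y)/Y$, both in $[0,\kappa_1-1]$. This gives the Hessian bound, and the bounds at the origin are immediate. Jensen's inequality for $\psi(\sqrt{\cdot})$ gives $F_U(q^\pm)\le kf^*$.

For the lower bound, let $q$ minimize $F_U$. Since $U(z)\ge|z|^2/4-\ell^2k$ and $g+\sigma^2/8\ge-C$, we have $\sum_jm_j^2\le Ck$. Stationarity in $\sigma_j$ reads

$$H_j\sigma_j^4+(r-1)\sigma_j^2=r(c+m_j^2),\qquad H_j\ge1.$$

Hence $\sigma_j^2\le C\sqrt k$. The Gaussian Poincaré inequality gives $\operatorname{Var}_qY\le\max_j\sigma_j^2/k\le Ck^{-1/2}$. Using convexity of $\psi$, its Lipschitz bound, and concavity of $\psi(\sqrt\cdot)$ in turn, we obtain

$$\mathbb E\psi(Y)\ge\psi(\mathbb EY)\ge\psi\big(\sqrt{\mathbb EY^2}\big)-Ck^{-1/4}\ge\frac1k\sum_j\psi\Big(\sqrt{(m_j-x_0)^2+\sigma_j^2}\Big)-Ck^{-1/4}.$$

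Therefore $F_U(q)\ge\sum_j[f(m_j,\sigma_j)-\ell m_j]-Ck^{3/4}\ge kf^*-Ck^{3/4}$. ∎

### B.2 Simulating Two Targets With One

Call a function $W$ on $\mathbb R^n$ with Lipschitz gradient *$A$-admissible* if its Hessian eigenvalues lie in $[1-\zeta,\kappa_1+\zeta]$, $|W(0)|\le An$, and $|\nabla W(0)|\le A\sqrt n$. Put $W_0(x)=\kappa_1|x|^2/2$.

**Lemma B.2.** *Fix $A>0$ and $\varepsilon\in(0,1]$. There are an integer $N$, a function $v$ on $\mathbb R$, and, for all large $n$, a function $\Gamma:\mathbb R^n\times\mathbb R^{Nn}\to[0,1]$ with the following property. For every $A$-admissible $W$, let*

$$V_W(x,y):=W_0(x)+\sum_{j=1}^{Nn}v(y_j)+\Gamma(x,y)\big(W(x)-W_0(x)\big),\qquad\pi\propto e^{-V_W}. \tag{10}$$

*(i) The Hessian eigenvalues of $V_W$ lie in $[1-2\zeta,\kappa_1+2\zeta]$, and $\nabla V_W(0)=0$.*

*(ii) The total variation distance between $\pi$ and $\pi^0\propto e^{-W_0(x)-\sum_jv(y_j)}$ is at most $e^{-n}$.*

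*(iii) If $q=q_x\otimes q_y$ is $\varepsilon n$-optimal for $J_r$, then $q_x$ is $4\varepsilon n$-optimal for $F_W$.*

*Proof.* The parameters below are chosen in the order $\omega,R,\varepsilon_1,N$. None depends on $n$ or $W$.

**Step 1: A statistic that separates the target from Gaussians.** For a large frequency $\omega$, let

$$v(t):=\frac{1+\kappa_1}{4}t^2-\alpha\cos(\omega t),\qquad\alpha:=\frac{\kappa_1-1}{2\omega^2},\qquad\nu\propto e^{-v}.$$

Then $v''\in[1,\kappa_1]$. Put $\lambda:=\mathbb E_\nu\cos(\omega t)$. Under $\nu_0:=\mathcal N(0,2/(1+\kappa_1))$, the means of $\cos(\omega t)$ and $\cos^2(\omega t)-1/2$ are exponentially small in $\omega^2$. Expanding $e^{\alpha\cos(\omega t)}$ therefore gives $\lambda=(1+o(1))\alpha/2$ as $\omega\to\infty$.

For a one-dimensional Gaussian $p$ with variance $\sigma^2$, define

$$J^\nu(p):=\mathrm{KL}(p\|\nu)+r\,\mathrm{KL}(\nu\|p),\qquad\mathcal E(p):=J^\nu(p)-\min J^\nu.$$

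Since $|\log(\nu/\nu_0)|\le2\alpha$, we have $\min J^\nu\le2\alpha(1+r)\le1$ for large $\omega$. The density of $\nu$ is at most $\sqrt{\kappa_1/2\pi}$, so $J^\nu(p)\ge-\frac12\log(e\kappa_1\sigma^2)$. Thus $\mathcal E(p)\ge1$ if $\sigma^2\le e^{-5}/\kappa_1$. Otherwise, $\mathbb E_p\cos(\omega t)\le e^{-\omega^2\sigma^2/2}\le\lambda/8$ for large $\omega$. We fix such an $\omega$. In both cases,

$$\mathbb E_p\cos(\omega t)\le\lambda/8+\mathcal E(p). \tag{11}$$

Write $\mathcal E(q_y)$ for the sum of $\mathcal E$ over the factors of $q_y$.

**Step 2: The switch and its curvature.** Fix a piecewise polynomial $C^2$ function $h:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/2]$ and zero on $[3/4,\infty)$. For $R\ge1$ and $\varepsilon_1\in(0,1)$, set

$$S(y):=\frac1{\lambda Nn}\sum_j\cos(\omega y_j),\qquad\chi(x):=h\Big(\frac12+\varepsilon_1\log\frac{|x|^2}{Rn}\Big),\qquad\Gamma:=h(S)\chi,$$

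with $\chi(0)=1$. Let $G=W-W_0$. Admissibility gives

$$|G(x)|\le C_A(n+|x|^2),\qquad|\nabla G(x)|\le C_A(\sqrt n+|x|). \tag{12}$$

The function $\chi$ equals one for $|x|^2\le Rn$. Elsewhere, $|\nabla\chi|\le C\varepsilon_1/|x|$ and $\|\nabla^2\chi\|\le C\varepsilon_1/|x|^2$. By (12), choosing $\varepsilon_1$ small ensures

$$\|\nabla^2(\chi G)-\chi\nabla^2G\|\le\zeta/2.$$

Since $\chi$ is supported on $|x|^2\le Re^{1/(4\varepsilon_1)}n$, there is $A_1$, independent of $N$ and $n$, such that $|\chi G|\le A_1n$ and $|\nabla(\chi G)|\le A_1\sqrt n$. We also have

$$|\nabla S|^2\le\frac{\omega^2}{\lambda^2Nn},\qquad\|\nabla^2S\|\le\frac{\omega^2}{\lambda Nn}.$$

The terms of $\nabla^2(\Gamma G)$ that differentiate $h(S)$ therefore have norm $O(N^{-1/2})$, which is at most $\zeta/2$ for large $N$. Hence $\nabla^2V_W$ is within $\zeta$ in operator norm of the block diagonal matrix with blocks

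$$(1-\Gamma)\nabla^2W_0+\Gamma\nabla^2W\qquad\text{and}\qquad\operatorname{diag}(v''(y_j)).$$

Finally, $S(0)=1/\lambda\ge1$, so $\Gamma$ vanishes near the origin. This proves (i).

**Step 3: The switch is off under the target.** Under $\pi^0$, the mean of $S$ is one. Hoeffding's inequality gives $\pi^0(\Gamma\ne0)\le e^{-\lambda^2Nn/32}$. Take $\lambda^2N/32\ge2A_1+2$. Then $\|e^{-\Gamma G}-1\|_{L^2(\pi^0)}\le e^{-n}$, and normalizing gives

$$\|d\pi/d\pi^0-1\|_{L^2(\pi^0)}\le2e^{-n}. \tag{13}$$

This proves (ii).

Replacing the moments of $\pi$ in (3) by those of $\pi^0$ turns the objective, up to a constant, into

$$T(q):=F_{W_0}(q_x)+\mathcal E(q_y)+\mathbb E_q[\Gamma G].$$

Let $z_j$ denote any coordinate of $(x,y)$. Under $\pi^0$, it is centered, has variance at least $c$, and has bounded fourth moment. By (13) and Cauchy–Schwarz, uniformly in $m_j$,

$$\mathbb E_\pi(z_j-m_j)^2=(1+O(e^{-n}))\,\mathbb E_{\pi^0}(z_j-m_j)^2.$$

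The replacement thus costs $O(e^{-n})Q$, where $Q:=\sum_j\mathbb E_{\pi^0}(z_j-m_j)^2/\sigma_j^2$. Since $\sigma^2/2+(r-1)\log\sigma+rc/(4\sigma^2)$ is bounded below and $|\Gamma G|\le A_1n$, we have $T\ge rQ/4-O(n)$. Therefore, uniformly in $q$,

$$|J_r(q)-\mathrm{const}-T(q)|\le O(e^{-n})\,(n+|T(q)|). \tag{14}$$

The implied constants here may depend on $N$.

**Step 4: The switch is on under every nearly optimal Gaussian.** Both $W$ and $W_0$ are at least $|x|^2/4-C_An$, and $g+\sigma^2/8$ is bounded below. Hence there is $C_0$, independent of $R,\varepsilon_1,N$, such that

$$\min\{T(q),\,F_W(q_x)+\mathcal E(q_y)\}\ge\tfrac18\mathbb E_q|x|^2+\mathcal E(q_y)-C_0n,\qquad\min F_W\le C_0n. \tag{15}$$

The second bound follows by evaluating $F_W$ at $\mathcal N(0,I)$. Call $q$ *good* if $\frac18\mathbb E_q|x|^2+\mathcal E(q_y)\le C_1n$, where $C_1:=2C_0+3$.

For good $q$, (11) gives $\mathbb E_qS\le1/8+C_1/(\lambda N)\le1/4$ when $N$ is large. Markov's and Hoeffding's inequalities then yield

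$$q(\Gamma\ne1)\le8C_1/R+e^{-\lambda^2Nn/32}.$$

Gaussians satisfy $\mathbb E|x|^4\le3(\mathbb E|x|^2)^2$. By (12), $\mathbb E_qG^2\le C_2n^2$, with $C_2$ independent of $R,\varepsilon_1,N$. Choose $R\ge16C_1C_2/\varepsilon^2$. For large $n$, Cauchy–Schwarz shows that every good $q$ satisfies

$$|T(q)-F_W(q_x)-\mathcal E(q_y)|=|\mathbb E_q[(1-\Gamma)G]|\le\varepsilon n. \tag{16}$$

Let $q^*$ minimize $F_W(q_x)+\mathcal E(q_y)$. It is good by (15), so $T(q^*)\le\min F_W+\varepsilon n$. If $q$ is $\varepsilon n$-optimal for $J_r$, then (14) gives, for large $n$,

$$T(q)\le T(q^*)+2\varepsilon n\le\min F_W+3\varepsilon n.$$

By (15), $q$ is good as well. Applying (16) and $\mathcal E\ge0$ proves (iii). ∎

### B.3 The Query Lower Bound

Split $x\in\mathbb R^n$ into $B$ blocks $x^{(1)},\dots,x^{(B)}$ of size $k$, so that $n=kB$. Put $\delta=(m^+-m^-)/2$ and define the rescaled block averages

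$$a_i(x):=\frac1\delta\Big(\frac1k\sum_{j=1}^kx_j^{(i)}-\frac{m^++m^-}{2}\Big).$$

The Jacobian of $a$ has squared operator norm $1/(k\delta^2)$. For $\theta\in\{-1,1\}^B$, define

$$W_\varnothing(x):=\sum_iU(x^{(i)}),\qquad W_\theta(x):=W_\varnothing(x)-\eta n\Big(1-\frac{4|a(x)-\theta|^2}{B}\Big)_+^2,\qquad\eta:=\frac{\zeta\delta^2}{48}.$$

As a function of $a$, the squared positive part has gradient norm at most $8/\sqrt B$ and Hessian norm at most $48/B$. Thus $W_\theta$ is $A$-admissible for some $A$ independent of $k$. It agrees with $W_\varnothing$ outside the closed set

$$D_\theta:=\{x:|a(x)-\theta|^2\le B/4\}.$$

Let $q^\theta$ use the state $q^{\theta_i}$ on block $i$. Under $q^\theta$, we have $\mathbb E|a-\theta|^2/B\le C/k$. Also $(1-4t)_+^2\ge1-8t$. By Lemma B.1, we can fix $k$ so large that

$$F_{W_\theta}(q^\theta)\le nf^*-\tfrac78\eta n,\qquad F_{W_\theta}(q_x)\ge nf^*-\tfrac18\eta n-\eta n\,q_x(D_\theta)\quad\text{for all }q_x.$$

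Apply Lemma B.2 with $\varepsilon=\min\{1,\eta/16\}$. Every $\varepsilon n$-optimal solution for $V_{W_\theta}$ must then satisfy

$$q_x(D_\theta)\ge1/2. \tag{17}$$

Now draw $\theta$ uniformly. If $x\in D_\theta$, then $a\ne0$ and $2\theta\cdot a\ge|a|^2+3B/4\ge\sqrt{3B}\,|a|$. For each fixed $x$, Hoeffding's inequality gives

$$\Pr_\theta(x\in D_\theta)\le e^{-3B/8}. \tag{18}$$

Consider an algorithm that makes at most $t$ queries. In a reference run, answer its evaluations using $V_{W_\varnothing}$ and its sample requests using $\pi^0$. This run is independent of $\theta$. By (10), (18), and Lemma B.2(ii), it can be coupled to agree with the true run except with probability $t(e^{-3B/8}+e^{-n})$. By (18) and Markov's inequality, its output satisfies (17) with probability at most $2e^{-3B/8}$.

The success probability of the algorithm is therefore at most $(2t+2)e^{-3B/8}$. The dimension is $d=(N+1)kB$, where $N$ and $k$ are constants. Success with probability $2/3$ thus requires $t=e^{\Omega(d)}$, at accuracy $\varepsilon n=\Omega(d)$. For the remaining large dimensions, append a bounded number of independent standard Gaussian coordinates, over which $J_r$ is additive. This proves Theorem 4.1(b). ∎

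### B.4 NP-Hardness

There is $\varepsilon_0>0$ such that finding a cut of size at least $(1-\varepsilon_0)\mathrm{OPT}$ in a cubic graph is NP-hard (Alimonti & Kann, 2000). Take such a graph with $B$ vertices and edge set $E$. Then $|E|=3B/2$ and $\mathrm{OPT}\ge3B/4$.

Let $\phi(t)=(3t-t^3)/2$ on $[-1,1]$ and $\phi(t)=\operatorname{sign}(t)$ elsewhere. With the notation of Section B.3, and with $k$ chosen anew below, define

$$W_E(x):=W_\varnothing(x)+\eta k\sum_{\{i,i'\}\in E}\phi(a_i(x))\,\phi(a_{i'}(x)).$$

Since $|\phi|\le1$, $|\phi'|\le3/2$, and $|\phi''|\le3$, the sum has Hessian norm at most $16$ as a function of $a$. Hence $W_E$ is $A$-admissible, with $A$ independent of $k$ and of the graph.

For factorized $q_x$, put $b_i=\mathbb E_{q_x}\phi(a_i)\in[-1,1]$. Independence of the blocks and Lemma B.1 give

$$F_{W_E}(q_x)\ge nf^*-Ck^{-1/4}n+\eta k\sum_{\{i,i'\}\in E}b_ib_{i'}.$$

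If $\theta$ is a maximum cut, then $|\mathbb E_{q^\theta}\phi(a_i)-\theta_i|\le Ck^{-1/2}$. Thus

$$\min F_{W_E}\le nf^*+Ck^{-1/2}n+\eta k\,(|E|-2\,\mathrm{OPT}).$$

By Lemma B.2, any $\varepsilon n$-optimal solution for $V_{W_E}$ satisfies

$$\sum_{\{i,i'\}\in E}b_ib_{i'}\le|E|-2\,\mathrm{OPT}+\frac{4\varepsilon+Ck^{-1/4}}{\eta}B.$$

Fix $\varepsilon$ and $k$ so that the last term is at most $\varepsilon_0B$. The $b_i$ are one-dimensional Gaussian integrals. Computing them to a small constant accuracy changes the left side by at most $\varepsilon_0B/2$. That side is multilinear, so we can round the $b_i$ to $\pm1$ one at a time without increasing it. The resulting cut has size at least $\mathrm{OPT}-3\varepsilon_0B/4\ge(1-\varepsilon_0)\mathrm{OPT}$.

Formula (10) has polynomial size and uses arithmetic, comparisons, square roots, logarithms, and cosines. Its finitely many constants do not depend on the graph, and they can be taken rational. Indeed, slightly perturbing $x_0$, $\ell$, $m^\pm$, and the slope of $\psi$ changes the bounds above by an arbitrarily small multiple of $n$. Replacing $\lambda$ in $S$ by a nearby rational changes only the constants in the concentration bounds. The other parameters need only satisfy inequalities that leave room for rational choices. This proves Theorem 4.1(c). ∎

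## C Proofs for Full Covariances and AIS

**Proof of Proposition 4.2.** First suppose that the mean and covariance of $\pi$ are known. Change coordinates so that they are $0$ and $I$. Then $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$. Up to a constant, the objective at $q=\mathcal N(m,\Sigma)$ is

$$J(m,\Sigma)=\mathbb E_qV+\tfrac12\operatorname{tr}\Sigma^{-1}+\tfrac12m^\top\Sigma^{-1}m.$$

For $s\ge1$ and symmetric $R\succ0$, define

$$L_s(m,R):=\mathbb E\,V\big(m+s^{-1/2}\xi_0m+R\xi\big)+\tfrac12\operatorname{tr}R^{-2}+\tfrac s2,$$

where $\xi_0$ is an independent standard normal variable. This function is convex in $(m,R)$. For $\Sigma=R^2+mm^\top/s$, we have $\operatorname{tr}\Sigma^{-1}\le\operatorname{tr}R^{-2}$ and $m^\top\Sigma^{-1}m\le s$. Hence $J(m,\Sigma)\le L_s(m,R)$.

Conversely, let $(m,\Sigma)$ minimize $J$. Stationarity in $\Sigma$ gives

$$\Sigma^{-1}(I+mm^\top)\Sigma^{-1}=\mathbb E_q\nabla^2V\preceq\kappa I,$$

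so $|\Sigma^{-1}m|^2\le\kappa$. For $t\in[\sqrt\kappa,\sqrt\kappa+\varepsilon]$, put $s=m^\top\Sigma^{-1}m+t$ and $R^2=\Sigma-mm^\top/s\succ0$. The Sherman–Morrison formula yields

$$L_s(m,R)=J(m,\Sigma)+\frac12\Big(t+\frac{|\Sigma^{-1}m|^2}{t}\Big)\le\min J+\sqrt\kappa+\frac\varepsilon2.$$

Since $\min J-\min V\le Cd$, this point satisfies $s+|m|^2+\operatorname{tr}R^2+\operatorname{tr}R^{-2}\le Cd$. We search over a grid of spacing $\varepsilon$ for $s\in[1,Cd]$. For each $s$, we minimize $L_s$ to accuracy $\varepsilon/8$ over the convex set where $|m|^2\le Cd$ and the eigenvalues of $R$ lie in $[(Cd)^{-1/2},(Cd)^{1/2}]$. Projected stochastic gradient descent does this in polynomial time, because the diameter and the second moments of the stochastic gradients are polynomially bounded. We select the best candidate using Monte Carlo estimates of $L_s$ with error $\varepsilon/16$.

When the moments are unknown, we estimate them as in Appendix A, clip the covariance eigenvalues to $[1/\kappa,1]$, and apply the argument to the objective defined by the estimates. Both the output and the true minimizer have polynomially bounded $m$ and $\Sigma^{-1}$. Inverse polynomial accuracy therefore changes their objective values by at most $\varepsilon/8$ each. The errors sum to at most $\sqrt\kappa+\varepsilon$. ∎

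**Proof of Corollary 4.3.** As in Zenn & Bamler (2024), we express the gap through the log normalizer along the path, $z(\beta):=\log\int q^{1-\beta}\pi^\beta$. We have

$$z(0)=z(1)=0,\qquad z'(1)-z'(0)=J_1(q),\qquad\Delta_K(q)=-\frac1K\sum_{i=0}^{K-1}z'(i/K).$$

Applying the trapezoidal rule to $\int_0^1z'=0$ gives

$$|2K\Delta_K(q)-J_1(q)|\le\frac{\sup_{\beta\in[0,1]}|z'''(\beta)|}{6K}.$$

The derivative $z'''(\beta)$ is the third central moment of $\log(\pi/q)$ under $\pi_\beta$. For $q\in\mathcal B_d$, this log ratio differs from its value at zero by at most $\operatorname{poly}(d)(1+|x|^2)$. The potential of $\pi_\beta$ is $d^{-2}$-strongly convex, and its gradient at zero is polynomially bounded. Hence $\mathbb E_{\pi_\beta}|x|^6\le\operatorname{poly}(d)$, which proves the uniform estimate.

For large $d$, (8) shows that $\mathcal B_d$ contains every minimizer of $J_1$ and every iterate of a successful run of the algorithm in Appendix A. An approximate minimizer of either objective over $\mathcal B_d$ is therefore an approximate minimizer of the other, with additional error at most $\operatorname{poly}(d)/K$. ∎
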